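\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\that}{\hat{\theta}}
\newcommand{\sm}{\sum_{i=1}^{n}}
\newcommand{\bJ}{{\bf J}}
\newcommand{\Jb}{\overline{J}}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newenvironment{pf}{\noindent{\bf Proof}: }{\hfill$\Box$\medskip}
\newtheorem{Res}{Result}

\begin{document}

\begin{center}
{\Large\bf On a short proof of the small measurement error formulae for four estimators in proportional error nonlinear regression}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
Abstract
\end{center}

\noindent
Lockhart and Navaratna found the biases and variances, to order $\sigma^2$, of four estimators in nonlinear regression with relative error $\sigma$: maximum likelihood (ML), quasi likelihood (QL), weighted least squares (WLS) and data weighted least squares (DWLS). Their derivation takes a separate expansion for each estimator. We prove all the formulae by one short calculation. Written in terms of relative residuals, the four estimating equations are one equation with two constants. The second order term of its root has three parts, whose means are read off from ordinary least squares. The proof controls the remainders, and it uses only two derivatives of the mean function and two moments of the errors.

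The same equation gives the large sample variances of ML and QL without an information matrix, and the normal limits of WLS and DWLS when $n^{1/2}\sigma$ converges.

\section{Introduction}

When observations are few but precise, it is natural to hold the sample size fixed and let the error scale $\sigma$ tend to zero, as Kadane \cite{kadane} did. Motivated by thermoluminescence dating, Lockhart and Navaratna \cite{LN} used this limit to compare ML, QL, WLS and DWLS when the standard deviation is proportional to the mean. Their main theorem (their Result 1 with Tables 1 and 2) says that all four estimators reduce to ordinary least squares at order $\sigma$, and it gives their second order terms, biases and variances.

The argument in \cite{LN} inserts a formal series for the estimator into every factor of each of the four equations. Collecting powers of $\sigma$ leaves four expressions of five to seven sums each, whose expectations must then be found. The details are referred to work of Perera (reference 9 of \cite{LN}), which we have not seen. We know of no other proof covering the four estimators. The proof below leaves the fitted residuals unexpanded until the last step. Only three terms then arise, and one of them has mean zero.

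Section~\ref{model} sets up the common equation and proves the main theorem, Result~\ref{main}, in full. Section~\ref{large} shows that the large sample results of \cite{LN} follow from the same equation. Section~\ref{example} checks the formulae on a model that can be solved exactly, and Section~\ref{conclude} compares the proofs.

\section{Proportional error model and a common estimating equation}
\label{model}

The observations are $y_i=f_i(\theta_0)(1+\sigma\epsilon_i)$, $i=1,\ldots,n$, where $f_i(\theta)=f(x_i,\theta)$ and $\theta\in\mathbb{R}^p$. Put $z=\sigma\epsilon$ and
\[
r_i(\theta)=\frac{y_i}{f_i(\theta)}-1,\qquad
J_i(\theta)=\frac{\nabla f_i(\theta)}{f_i(\theta)},\qquad
\Jb(\theta)=\frac1n\sm J_i(\theta).
\]
Without an argument, $J_i$ and $\Jb$ are evaluated at $\theta_0$. Let $K_i=\nabla^2f_i(\theta_0)/f_i(\theta_0)$, let $\bJ$ be the matrix with rows $J_i^T$, and let $M=(\bJ^T\bJ)^{-1}$. In this section $n$ is fixed. We assume that each $f_i$ is nonzero and twice continuously differentiable near $\theta_0$, that $\bJ$ has rank $p$, and that $\E\epsilon=0$ and $\Var\,\epsilon=I$.

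The estimators are defined by equations (1)--(4) of \cite{LN}:
\begin{align*}
\text{ML:}\quad&\sm\left\{\frac{y_i-f_i}{f_i^2}+\frac{(y_i-f_i)^2}{f_i^3}\right\}\nabla f_i
 =\frac1n\sm\frac{(y_i-f_i)^2}{f_i^2}\;\sum_{j=1}^n\frac{\nabla f_j}{f_j},\\
\text{QL:}\quad&\sm\frac{y_i-f_i}{f_i^2}\nabla f_i=0,\\
\text{WLS:}\quad&\sm\left\{\frac{y_i-f_i}{f_i^2}+\frac{(y_i-f_i)^2}{f_i^3}\right\}\nabla f_i=0,\\
\text{DWLS:}\quad&\sm\frac{y_i-f_i}{y_i^2}\nabla f_i=0.
\end{align*}
Since $y_i=f_i(1+r_i)$, each of them reads
\begin{equation}
\label{U}
U(\theta):=\sm\left[r_i(\theta)\{1+r_i(\theta)\}^{a}J_i(\theta)-b\,r_i(\theta)^2\,\Jb(\theta)\right]=0,
\end{equation}
with $(a,b)=(1,1)$, $(0,0)$, $(1,0)$ and $(-2,0)$ respectively.

As a function of $(\theta,z)$, $U$ is continuously differentiable near $(\theta_0,0)$. At that point $r_i=0$ and $\nabla r_i=-J_i$, so $U=0$ and its $\theta$-derivative is $U'=-\bJ^T\bJ$. By the implicit function theorem, for small $z$ there is a unique root $\that$ near $\theta_0$, and $\that-\theta_0=O(|z|)$. This is the root expanded in \cite{LN}. For other $z$ there may be no root. So that $\that$ has moments, we let it be any bounded measurable function of $z$ there. None of the formulae depends on this choice.

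\subsection{Biases and standard errors of the estimators}

For nonlinear least squares with known weights, the second order bias was found by Box \cite{box} and studied further by Cook, Tsai and Wei \cite{cook}. From that theory we borrow the observation that a product of a residual and an estimation error contributes nothing to this bias. Indexing fitting criteria by a power of the ratio of observed to fitted values is familiar from Cressie and Read \cite{cressie}. The multipliers $1$, $0$, $-2$ for model, iterated and data weights appear in the work of N{\o}rrelykke and Flyvbjerg \cite{norr} on the bias of a scale parameter in infinite samples. Humphrey, Liu and Buote \cite{hump} found the ratio $-2$ for Poisson data. The proof below assumes no result from these papers.

Let
\[
C_1=M\bJ^T\epsilon,\qquad e=\epsilon-\bJ C_1
\]
be the coefficients and residuals in the linear regression of $\epsilon$ on $\bJ$. Put $w_{1,i}=J_i^TMJ_i$ and $w_{2,i}={\rm tr}(K_iM)$.

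\begin{Res}
\label{main}
For every value of $\epsilon$, $\that=\theta_0+\sigma C_1+\sigma^2C_2+o(\sigma^2)$ as $\sigma\to0$, where
\begin{equation}
\label{C2}
C_2=M\sm\left\{e_i^2(aJ_i-b\Jb)-\tfrac12(C_1^TK_iC_1)J_i+e_i(K_i-2J_iJ_i^T)C_1\right\}.
\end{equation}
The variance of $\that$ is $\sigma^2M+o(\sigma^2)$. Its bias is $\sigma^2\E C_2+o(\sigma^2)$, and
\begin{equation}
\label{bias}
\E C_2=M\sm\left\{(1-w_{1,i})(aJ_i-b\Jb)-\tfrac12w_{2,i}J_i\right\}.
\end{equation}
\end{Res}

\begin{pf}
Write $t=\that-\theta_0$ and $r_i=r_i(\that)$. Both are $O(|z|)$. Apply Taylor's theorem to the identity $1+z_i=(1+r_i)f_i(\that)/f_i(\theta_0)$ and to the equation $U(\that)=0$. Since $J_i(\theta)$ has derivative $K_i-J_iJ_i^T$ at $\theta_0$, we get
\begin{align}
z_i&=r_i+J_i^Tt+r_iJ_i^Tt+\tfrac12t^TK_it+o(|z|^2),\label{one}\\
0&=\sm\left\{r_iJ_i+r_i(K_i-J_iJ_i^T)t+r_i^2(aJ_i-b\Jb)\right\}+o(|z|^2).\label{two}
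\end{align}
Multiply (\ref{one}) by $J_i$, sum over $i$ and subtract (\ref{two}). The term $\sum r_iJ_i$ cancels, and multiplication by $M$ gives
\[
t=\sigma C_1+M\sm\left\{r_i^2(aJ_i-b\Jb)-\tfrac12(t^TK_it)J_i+r_i(K_i-2J_iJ_i^T)t\right\}+o(|z|^2).
\]
In particular $t=\sigma C_1+O(|z|^2)$, and then $r_i=\sigma e_i+O(|z|^2)$ by (\ref{one}). Putting these into the sum proves the expansion with (\ref{C2}).

As in any linear regression, $C_1$ and $e$ have mean zero and
\[
\Var\,C_1=M,\qquad \Var\,e=I-\bJ M\bJ^T,\qquad \E(eC_1^T)=(I-\bJ M\bJ^T)\bJ M=0.
\]
Hence $\E e_i^2=1-w_{1,i}$, $\E(C_1^TK_iC_1)=w_{2,i}$ and $\E(e_iC_1)=0$. This proves (\ref{bias}).

Finally, bounds $|t|\le c|z|$ and $|t-\sigma C_1|\le c|z|^2$ hold for small $z$. With a larger constant $c$ they hold for all $z$, because $t$ is bounded. So $tt^T/\sigma^2$ and $(t-\sigma C_1)/\sigma^2$ are dominated by a multiple of $|\epsilon|^2$, and their means tend to $M$ and $\E C_2$. This gives the stated variance and bias.
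\end{pf}

\subsection{Comparison of the biases}

Inserting the four pairs $(a,b)$ in (\ref{bias}) gives Table~\ref{tab}, which is the bias column of Table 2 of \cite{LN}. The ML row uses $\sum w_{1,i}={\rm tr}(M\bJ^T\bJ)=p$. Table 1 of \cite{LN} is the sum in (\ref{C2}) with $e_i=\epsilon_i-J_i^TC_1$ multiplied out.

\begin{table}[ht]
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|l|}\hline
Method & $(a,b)$ & Bias to order $\sigma^2$\\ \hline
ML & $(1,1)$ & $\sigma^2M\left\{-\sum(w_{1,i}-p/n)J_i-\frac12\sum w_{2,i}J_i\right\}$\\ \hline
QL & $(0,0)$ & $\sigma^2M\left\{-\frac12\sum w_{2,i}J_i\right\}$\\ \hline
WLS & $(1,0)$ & $\sigma^2M\left\{\sum(1-w_{1,i})J_i-\frac12\sum w_{2,i}J_i\right\}$\\ \hline
DWLS & $(-2,0)$ & $\sigma^2M\left\{-2\sum(1-w_{1,i})J_i-\frac12\sum w_{2,i}J_i\right\}$\\ \hline
\end{tabular}
\end{center}
\caption{The four cases of (\ref{bias}). To this order each variance is $\sigma^2M$.}
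\label{tab}
\end{table}

Result 2 of \cite{LN} follows at once, and normal errors are not needed for it.

\begin{Res}
\label{scale}
If $f(x,\theta)=\theta_1f^*(x,\theta_2,\ldots,\theta_p)$, then the ML and WLS estimators of $\theta_2,\ldots,\theta_p$ have the same expansion, and the same bias, to order $\sigma^2$.
\end{Res}

\begin{pf}
Let $v=(\theta_{0,1},0,\ldots,0)^T$. Then $J_i^Tv=1$ for all $i$, so $\bJ^T\bJ v=n\Jb$. The two methods differ only in $b$. By (\ref{C2}), their terms $C_2$ differ by $|e|^2M\Jb=|e|^2v/n$.
\end{pf}

\section{Large sample behaviour of the estimators}
\label{large}

Now let $n\to\infty$. The regularity conditions for this limit are not fully listed in \cite{LN}, and we use the following.
\begin{itemize}
\item The $x_i$ lie in a compact set. For $x$ in this set and $\theta$ in a closed ball about $\theta_0$, $f$ is nonzero, and $f$, $\nabla f$ and $\nabla^2f$ are jointly continuous.
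\item The matrices $nM$ are bounded.
\item The $\epsilon_i$ are independent with mean 0 and variance 1, and the $\epsilon_i^2$ are uniformly integrable (as they are if identically distributed).
\end{itemize}
In each of the two limits below we find a nonrandom matrix $D$, with $nD^{-1}$ bounded, such that
\begin{equation}
\label{hyp}
U(\theta_0)=o_p(n),\qquad U'(\theta_0)=-D+o_p(n).
\end{equation}
The usual linearization then applies. With probability tending to one, (\ref{U}) has a unique root $\that$ in a fixed small ball about $\theta_0$, and
\begin{equation}
\label{lin}
\that-\theta_0=D^{-1}U(\theta_0)+o_p\left(|U(\theta_0)|/n\right).
\end{equation}
This step is taken as standard in \cite{LN}. The Appendix supplies a proof.

\subsection{Large sample behaviour of ML and QL}

It is well known that normal likelihood can gain efficiency from the dependence of the variance on the mean; see Jobson and Fuller \cite{jobson} and Carroll and Ruppert \cite{carroll}. In \cite{LN} the gain is found by computing the expected Hessian and the score covariance for $(\theta,\sigma)$ and inverting a partitioned matrix. We use instead the familiar device of making the score orthogonal to the nuisance parameter, which here amounts to centring the $J_i$. Put
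\[
S=\sm(J_i-\Jb)(J_i-\Jb)^T=\bJ^T\bJ-n\Jb\,\Jb^T,
\]
and write $A\preceq B$ when $B-A$ is positive semidefinite.

\begin{Res}
\label{mlql}
Fix $\sigma>0$. For ML, assume also that $\E\epsilon_i^3=0$, that $\E\epsilon_i^4=3$ and that the $\epsilon_i^4$ are uniformly integrable. Then $V^{-1/2}(\that-\theta_0)\Rightarrow MVN(0,I)$, where $V$ is
\[
V_{\rm ML}=\sigma^2(\bJ^T\bJ+2\sigma^2S)^{-1}\qquad\text{or}\qquad V_{\rm QL}=\sigma^2(\bJ^T\bJ)^{-1}.
\]
Moreover,
\begin{equation}
\label{order}
(1+2\sigma^2)^{-1}V_{\rm QL}\preceq V_{\rm ML}\preceq V_{\rm QL}.
\end{equation}
\end{Res}

\begin{pf}
Both methods have $a=b\in\{0,1\}$. The vectors $J_i(\theta)-\Jb(\theta)$ sum to zero, so for every $\theta$,
\[
U(\theta)=\sm\left[r_i(\theta)J_i(\theta)+b\{r_i(\theta)^2-\sigma^2\}\{J_i(\theta)-\Jb(\theta)\}\right].
\]
At $\theta_0$ we have $r_i=\sigma\epsilon_i$ and $\nabla r_i=-(1+r_i)J_i$. The factors $r_i$ and $r_i^2-\sigma^2$ have mean zero. Hence $\E U(\theta_0)=0$, and only the derivatives of these factors contribute to $\E U'(\theta_0)$. Those derivatives have means $-J_i$ and $-2\sigma^2J_i$, so
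\[
D:=-\E U'(\theta_0)=\bJ^T\bJ+2b\sigma^2S.
\]
The first factor has variance $\sigma^2$. For ML the second has variance $2\sigma^4$ and is uncorrelated with the first. In both cases, therefore, $\Var\,U(\theta_0)=\sigma^2D$.

The $J_i$ and $K_i$ are bounded, so uniform integrability gives the weak law of large numbers (\ref{hyp}) and Lindeberg's condition for $U(\theta_0)$. Now (\ref{lin}) gives the normal limit with $V=\sigma^2D^{-1}$. The inequalities (\ref{order}) follow from $0\preceq S\preceq\bJ^T\bJ$.
\end{pf}

The formula for $V_{\rm ML}$ is equation (5) of \cite{LN}. The inequalities (\ref{order}) give their Results 3 and 4: ML has the smaller variance, and the two variances agree when terms of order $\sigma^4$ are dropped. ``Smaller'' must in general be read in the semidefinite sense. The difference is positive definite exactly when $S$ is, and $Sv=0$ in the models of Result~\ref{scale}.

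\subsection{Large sample small $\sigma$ behaviour of WLS and DWLS}

\begin{Res}
\label{joint}
Let $\sigma=\sigma_n>0$, and suppose that $n^{1/2}\sigma\to\delta<\infty$, $nM\to\Sigma$ and $\Jb\to\Gamma_1$. Then for each of the four estimators,
\[
\frac{\sqrt n(\that-\theta_0)}{\sigma}\Rightarrow MVN\big((a-b)\,\delta\,\Sigma\Gamma_1,\ \Sigma\big).
\]
The limiting mean is $\delta\Sigma\Gamma_1$ for WLS, $-2\delta\Sigma\Gamma_1$ for DWLS, and zero for ML and QL.
\end{Res}

\begin{pf}
Let $m=\max_i|z_i|$. Then $m=o_p(1)$, since for each $\eta>0$,
\[
P\Big(\max_{i\le n}|\epsilon_i|>\eta\sqrt n\Big)\le\eta^{-2}\sup_i\E\big(\epsilon_i^2;\,|\epsilon_i|>\eta\sqrt n\big)\to0.
\]
When $m\le1/2$, the $i$th summand of (\ref{U}) has derivative $-J_iJ_i^T+O(m)$ at $\theta_0$, and
\[
\frac{U(\theta_0)}{\sigma\sqrt n}=\frac1{\sqrt n}\sm\epsilon_iJ_i+\sigma\sqrt n\cdot\frac1n\sm\epsilon_i^2\{aJ_i-b\Jb+O(m)\},
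\]
where the $O(m)$ terms are uniform in $i$ and $n$. The matrix $\Sigma$ is invertible because $\bJ^T\bJ/n$ is bounded. By Lindeberg's theorem the first term on the right tends in law to $MVN(0,\Sigma^{-1})$. By the weak law the second tends in probability to $(a-b)\delta\Gamma_1$. Thus (\ref{hyp}) holds with $D=\bJ^T\bJ$, and (\ref{lin}) completes the proof.
\end{pf}

These are the limits in Section 3.3 of \cite{LN}. The further constants $\Gamma_2=\lim\sum w_{1,i}J_i/n$ and $\Gamma_3=\lim\sum w_{2,i}J_i/n$ used there are zero, since $w_{1,i}$ and $w_{2,i}$ are uniformly $O(1/n)$.

\section{Worked example}
\label{example}

Take $f(x,\theta)=1+\theta x$ with $\theta_0=0$, $n=2$, $x_1=0$ and $x_2=1$. Then $r_1=z_1$ and $1+r_2=(1+z_2)/(1+\theta)$. For QL, WLS and DWLS, equation (\ref{U}) gives $r_2=0$, so $\that=z_2$. For ML it gives $(1+r_2)^2=1+z_1^2$, so
\[
\that=\frac{1+z_2}{\sqrt{1+z_1^2}}-1=\sigma\epsilon_2-\tfrac12\sigma^2\epsilon_1^2+O(\sigma^3).
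\]
Result~\ref{main} agrees. Here $\bJ=(0,1)^T$, $K_i=0$, $C_1=\epsilon_2$ and $e=(\epsilon_1,0)^T$, so $C_2=-b\epsilon_1^2/2$.

To order $\sigma^2$, QL is unbiased in this model and ML has bias $-\sigma^2/2$. The text of \cite{LN} remarks, outside its numbered results, that ML is less biased than QL. That is so in the numerical tables given there, but the example shows that it does not hold for every mean function.

\section{Concluding remarks and discussion}
\label{conclude}

Two things shorten the proof of the main theorem. The first is that one equation replaces four. The second is that the residual is kept as a single symbol. Most of the terms in Table 1 of \cite{LN} come from splitting $e_i$ into $\epsilon_i$ and $-J_i^TC_1$, and their means have to be computed separately and recombined. Here the whole calculation is the subtraction of (\ref{two}) from a weighted sum of the equations (\ref{one}).

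Another route to second order biases is the likelihood formula of Cox and Snell \cite{cox}. It requires third derivatives of a log likelihood and joint cumulants of its derivatives, and it does not cover the biased equations of WLS and DWLS. Result~\ref{main} needs none of these quantities. It also allows dependent, non-normal errors, provided they are uncorrelated with a common variance.

\section*{Appendix}

We prove that (\ref{hyp}) implies (\ref{lin}) in the settings of Results~\ref{mlql} and~\ref{joint}. This is the standard contraction argument, and Section~\ref{model} does not use it.

First, there is a nonrandom nondecreasing function $\omega$, with $\omega(s)\to0$ as $s\to0$, such that with probability tending to one,
\[
\|U'(\theta)-U'(\theta_0)\|\le n\,\omega(|\theta-\theta_0|)
\]
throughout the ball of Section~\ref{large}. Indeed, by compactness the functions $f_i(\theta_0)/f_i(\theta)$, $J_i(\theta)$, $\Jb(\theta)$ and their first derivatives are bounded and equicontinuous, uniformly in $i$ and $n$. In Result~\ref{mlql}, the derivative of the $i$th summand of (\ref{U}) is therefore a polynomial of degree at most two in $z_i$ with equicontinuous coefficients, and $\sum z_i^2/n\to\sigma^2$ in probability. In Result~\ref{joint}, when $m\le1/2$ all the $1+r_i(\theta)$ lie in a fixed compact subset of $(0,\infty)$, so these derivatives are themselves equicontinuous.

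The roots of $U$ are the fixed points of $\Phi(\theta)=\theta+D^{-1}U(\theta)$. Let $c$ bound $\|nD^{-1}\|$. By (\ref{hyp}),
\[
\Phi(\theta_0)-\theta_0=o_p(1),\qquad
\|\Phi'(\theta)\|\le c\,\omega(|\theta-\theta_0|)+o_p(1),
\]
where the last term does not depend on $\theta$. Fix a closed ball about $\theta_0$ on which $c\,\omega\le1/4$. With probability tending to one, $\Phi$ maps this ball into itself with Lipschitz constant at most $1/2$. It then has a unique fixed point $\that$ there, and $t=\that-\theta_0$ satisfies $|t|\le2|D^{-1}U(\theta_0)|=o_p(1)$. Therefore
\[
|t-D^{-1}U(\theta_0)|=|\Phi(\that)-\Phi(\theta_0)|\le\{c\,\omega(|t|)+o_p(1)\}\,|t|=o_p\left(|U(\theta_0)|/n\right),
\]
which is (\ref{lin}).

\end{document}
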